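\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yh}{\widehat{\mathcal{Y}}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\Ndim}{\mathsf{N}}
\newcommand{\fat}{\mathsf{fat}}
\newcommand{\psidim}{\Psi\text{-}\mathrm{dim}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\g}{\mathfrak{g}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
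\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{On the Computability of PAC Learning\\ Beyond Finite Label Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize agnostic computable PAC (CPAC) learnability for general bounded losses on a countable domain.
For regression, a class is CPAC learnable if and only if a single algorithm witnesses its failure to fat-shatter at all scales.
One algorithm per scale is not enough: there is a class of computable fat-shattering dimension at most one at every scale that has no computable learner.
For discrete problems, we show that whenever a notion of shattering quantitatively characterizes PAC learnability, its computable version characterizes CPAC learnability.
This covers list learning and partial classes with infinitely many labels.
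We then ask how well distinguishers, which characterize CPAC learnability for $k<\infty$ labels, measure sample complexity.
Using nilpotent Lie algebras, we construct classes with $k$ labels, Natarajan dimension one and DS dimension at least $(1-o(1))\log\log\log k$.
Up to a constant factor, no distinguisher approximates the DS dimension better than the Natarajan dimension does.
\end{abstract}

\section{Introduction}

The classical characterizations of learnability say when some function from samples to predictors generalizes.
The CPAC framework of \citet{agarwal2020} asks when an algorithm does.
For binary classification, the answer is that an algorithm must be able to name, on every set of a fixed size, a labeling that the class misses \citep{sterkenburg2022,dellerose2023}.
\citet{gourdeau2025} extended this to finitely many labels and to every dimension that comes from a \emph{distinguisher}.
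These proofs enlarge the class until empirical risk minimization (ERM) becomes computable.
That route is closed for many other problems: ERM can fail with infinitely many labels \citep{daniely2015}, and for partial classes \citep{alon2021}.
In regression, moreover, one must deal with infinitely many scales at once.

We give a method that does not depend on ERM or on the form of the loss.
An \emph{envelope} is a computable outer approximation of a class on finite sets of examples.
We prove that a class is CPAC learnable exactly when it has envelopes that are learnable in the information-theoretic sense (Theorem~\ref{thm:general}).
Classical upper bounds can then be used as black boxes, however non-constructive their proofs are.
For discrete problems, it follows that every notion of shattering that quantitatively characterizes learnability has a computable version that characterizes CPAC learnability (Theorem~\ref{thm:meta}).

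Regression behaves differently.
A real-valued class is PAC learnable if and only if its fat-shattering dimension is finite at every scale.
The computable analogue of this statement is false, even when the dimension is at most one at every scale (Proposition~\ref{prop:separation}).
The correct condition is that one algorithm, which is not told the scale, is eventually a witness at each scale (Theorem~\ref{thm:regression}).

Our last results concern the limits of distinguishers.
\citet{gourdeau2025} observed that no distinguisher yields exactly the DS dimension, which determines the realizable sample complexity \citep{hanneke2024,pabbaraju2026}.
We prove that, with $k$ labels, every distinguisher is off by a factor $\Omega(\log\log\log k)$ (Theorems~\ref{thm:cube} and~\ref{thm:distinguishers}).
The main step is a short algebraic construction of classes with Natarajan dimension one and large DS dimension.
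To our knowledge, it is the first in the literature with an elementary bound on the number of labels.

\subsection{Related Work}

\paragraph{Computable Learnability.}
We extract witnesses from learners by a computable No-Free-Lunch argument, an idea of \citet{agarwal2020} and \citet{sterkenburg2022}.
Passing to all labelings that avoid a witness is due to \citet{dellerose2023}.
They also truncate the domain at the largest sample point, a device that appears in \citet{bendavid2019} as well.
\citet{asilis2024} reduce learning to finite projections by a non-effective compactness argument.
Natural computable dimensions are known to be insufficient in robust learning \citep{gourdeau2024} and in online learning \citep{dellerose2025}.

\paragraph{Large Label Spaces.}
Fat-shattering was introduced by \citet{kearns1994} and characterizes agnostic regression \citep{bartlett1996,alon1997}.
The DS dimension of \citet{daniely2014} characterizes multiclass learnability \citep{brukhim2022}, and \citet{charikar2023} extended this to lists.
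Distinguishers are due to \citet{bendavid1995}.
With $k$ labels, the DS dimension exceeds the Natarajan dimension by a factor of at most $O(\log k)$; see \citet{hanneke2026}.
\citet{li2026} studies this ratio for group actions.

\paragraph{Separating the Natarajan and DS Dimensions.}
\citet{brukhim2022} showed that the ratio is unbounded, using the hyperbolic pseudo-manifolds of \citet{januszkiewicz2003}.
The size bounds that we know for these are of tower type.
Complexes of this kind must be at least doubly exponential in size \citep{constantinescu2016,carmon2023}, and \citet{carmon2023} point to the lack of efficient constructions.
Ours has triply exponential size.
It borrows two ideas from \citet{januszkiewicz2003} and from the acyclic groups of \citet{otto2012}: using the retractions that kill one generator, and extending in stages that preserve the substructures with few generators.

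\section{Problem Set-up}

\paragraph{Notation.}
We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.
Logarithms are in base two.

\paragraph{Learnability.}
The instance space is $\N$.
The label space $\Y$ and the prediction space $\Yh$ are non-empty decidable sets of strings, and $\ell:\Yh\times\Y\to[0,1]\cap\Q$ is a computable loss.
Fix a computable enumeration of the set of examples $Z=\N\times\Y$.
Let $Z_M$ consist of the first $M$ examples, and let $X_M$ be the set of instances occurring in them.
We assume throughout that finitely many predictions nearly suffice on $Z_M$:
\begin{itemize}
\item[(F)] From $M,q\in\N$ one can compute a finite set $P\subseteq\Yh$ such that for each $a\in\Yh$ some $a'\in P$ satisfies $\ell(a',y)\le\ell(a,y)+1/q$ for all $(x,y)\in Z_M$.
\end{itemize}

A predictor $f:\N\to\Yh$ has the \emph{loss vector} $\lambda_f(x,y)=\ell(f(x),y)$.
A hypothesis $h$ need not be a predictor; it only needs a loss vector $\lambda_h\in[0,1]^Z$.
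For a distribution $D$ on $Z$ and a non-empty class $\Hc$, let $\R_D(h)=\E_D\lambda_h$ and $\opt_D=\inf_{h\in\Hc}\R_D(h)$.

\begin{definition}[Agnostic PAC learner]
A map $\A$ from finite samples to predictors is a \emph{PAC learner} for $\Hc$ if for all $\epsilon,\delta>0$ there is $m_0$ such that
$\Pr_{S\sim D^m}(\R_D(\A(S))>\opt_D+\epsilon)\le\delta$ for all $m\ge m_0$ and all $D$.
\end{definition}

Since the loss is bounded, a PAC learner satisfies $\limsup_m e_\A(m)\le0$, where
\[
e_\A(m)=\sup_D\big(\E_{S\sim D^m}\R_D(\A(S))-\opt_D\big).
\]

We use two examples, both of which satisfy (F).
In \emph{regression}, $\Y=\Yh=[0,1]\cap\Q$, hypotheses are functions $\N\to[0,1]$, and the loss is $|a-y|$ or $(a-y)^2$.
In \emph{$t$-list classification}, $\Y=\N$, a prediction is a set $a$ of at most $t$ labels, and the loss is $\mathbf 1[y\notin a]$.
Here hypotheses are partial functions $\N\to\N$, with $\lambda_h(x,y)=0$ if $h(x)=y$ and $\lambda_h(x,y)=1$ otherwise.

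\paragraph{Computable learnability.}
Following \citet{agarwal2020}, $\Hc$ is \emph{CPAC learnable} if it has a PAC learner that halts on every sample and prints a program for a total predictor.
The learners we build print finite tables with a default value.
A class is \emph{decidably representable} if it is the set of functions computed by a decidable set of programs.
Our characterizations make no assumption on the representation of $\Hc$.

\paragraph{Dimensions characterizing learnability.}
Let $x_1,\dots,x_d$ be distinct instances.
Each dimension below is the supremum of the sizes $d$ of the sets that are shattered in the stated sense.

A function $h$ \emph{realizes} $b\in\{0,1\}^d$ \emph{with margin $\gamma$} at thresholds $r_1,\dots,r_d\in[0,1]$ if $h(x_i)\ge r_i+\gamma$ when $b_i=1$ and $h(x_i)\le r_i-\gamma$ when $b_i=0$.
For the \emph{fat-shattering dimension} $\fat_\gamma(\Hc)$, there must be thresholds at which $\Hc$ realizes every $b$ with margin $\gamma$.

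A finite non-empty $P\subseteq\Y^d$ is a \emph{$t$-pseudo-cube} if, for every $p\in P$ and $i\in[d]$, at least $t$ vectors of $P$ differ from $p$ exactly in coordinate $i$.
For the \emph{$t$-DS dimension}, the restriction of $\Hc$ to $x_1,\dots,x_d$ must contain a $t$-pseudo-cube.
When $t=1$ we say pseudo-cube and write $\DS(\Hc)$.
For the \emph{Natarajan dimension} $\Ndim(\Hc)$, the restriction must contain a product of $d$ two-element sets.

Let $\Psi$ be a family of maps $\Y\to\{0,1,*\}$.
For $\psidim(\Hc)$, there must be $\psi_1,\dots,\psi_d\in\Psi$ such that every $b\in\{0,1\}^d$ equals $(\psi_i(h(x_i)))_{i\in[d]}$ for some $h\in\Hc$.
Its computable version $c\text{-}\psidim(\Hc)$ is the least $d$ for which an algorithm finds a missing $b$ from any $d+1$ instances and maps.
The family $\Psi$ is a \emph{distinguisher} if any two labels are sent to $0$ and $1$, in some order, by one of its members.

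We use three known results.

\begin{fact}[\citealp{alon1997}; {\citealp[Theorem 12.8]{anthony1999}}]
\label{fact:cover}
For all $d$ and $\gamma>0$ there is $C$ with the following property.
If $\G$ is a class of $[0,1]$-valued functions with $\fat_\gamma(\G)\le d$, then its restriction to any $m\ge2$ points has a $4\gamma$-cover in the sup norm of size at most $\exp(C\log^2m)$.
\end{fact}

\begin{fact}[\citealp{charikar2023}]
\label{fact:list}
A class of total functions of $t$-DS dimension at most $d$ has an agnostic $t$-list learner whose sample complexity is bounded in terms of $t,d,\epsilon,\delta$ alone.
\end{fact}

\begin{fact}[\citealp{haussler1995}]
\label{fact:sauer}
If $\Hc\subseteq[k]^r$ and $\Ndim(\Hc)\le d$, then $|\Hc|\le\sum_{i=0}^d\binom ri\binom k2^i$.
\end{fact}

\section{Characterizing CPAC Regression with Scale-Free Witnesses}
\label{sec:regression}

In this section $\Hc\subseteq[0,1]^\N$.
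We define the relevant witnesses and state the characterization.
Section~\ref{sec:necessary} proves necessity and Section~\ref{sec:sufficient} proves sufficiency.
A \emph{query} of size $d$ consists of distinct instances $x_1,\dots,x_d$ and rational thresholds $r_1,\dots,r_d\in[0,1]$.

\begin{definition}[Witnesses for fat-shattering]
A function $w$ is a \emph{$(\gamma,d)$-witness} for $\Hc$ if it maps every query of size $d+1$ to a vector in $\{0,1\}^{d+1}$ that no $h\in\Hc$ realizes with margin $\gamma$.
The \emph{computable fat-shattering dimension} $c\text{-}\fat_\gamma(\Hc)$ is the least $d$ for which there is a computable $(\gamma,d)$-witness.

A \emph{scale-free witness} is a function that maps every query to a binary vector of the same size and, for each $\gamma>0$, is a $(\gamma,d)$-witness for all sufficiently large $d$.
\end{definition}

How large $d$ must be need not be computable from $\gamma$.

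\begin{theorem}
\label{thm:regression}
Under the absolute loss, and under the squared loss, $\Hc$ is CPAC learnable if and only if it has a computable scale-free witness.
\end{theorem}

One cannot replace the scale-free witness by a separate witness for each scale.
The following is proved in Appendix~\ref{app:separation}.

\begin{proposition}
\label{prop:separation}
There is a decidably representable class $\Hc$ with $c\text{-}\fat_\gamma(\Hc)\le1$ for every $\gamma>0$ that is not CPAC learnable under either loss.
\end{proposition}

\subsection{A Scale-Free Witness as a Necessary Condition}
\label{sec:necessary}

The No-Free-Lunch argument below uses only the labels $0$ and $1$, which is why it does not need to know the scale.

\begin{lemma}
\label{lem:nfl}
If $\Hc$ is CPAC learnable under either loss, then it has a computable scale-free witness.
\end{lemma}

\begin{proof}
Let $\A$ be a computable learner.
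Given a query of size $d$, put $m=\lceil\sqrt d\rceil$.
For $b\in\{0,1\}^d$, let $D_b$ be uniform on $\{(x_i,b_i)\}_{i\in[d]}$ and set
\[
\Delta(b)=\E_{S\sim D_b^m}\R_{D_b}(\A(S))-\frac1d\sum_{i=1}^d\ell(r_i,b_i).
\]
This is a rational number that can be computed exactly.
Let $w$ return the first $b$ that maximizes it.

We claim that $\max_b\Delta(b)\ge-m/d$.
Draw the bits $b_i$ independently, with mean $1/2$ for the absolute loss and mean $r_i$ for the squared loss.
In both cases $r_i$ minimizes $a\mapsto\E\,\ell(a,b_i)$ over $[0,1]$.
Condition on the sequence of instances in $S$.
If $x_i$ is not among them, then $\A(S)(x_i)$ is independent of $b_i$, so its expected loss is at least $\E\,\ell(r_i,b_i)$.
Each of the at most $m$ other indices contributes at least $-1/d$ to $\Delta$.
Hence $\E\,\Delta(b)\ge-m/d$, which proves the claim.

Suppose that some $h\in\Hc$ realizes the output $b$ of $w$ with margin $\gamma$.
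Then $0\le|h(x_i)-b_i|\le|r_i-b_i|-\gamma$ for all $i$.
For both losses this gives $\ell(h(x_i),b_i)\le\ell(r_i,b_i)-\gamma^2$.
Therefore
\[
e_\A(m)\ge\Delta(b)+\gamma^2\ge\gamma^2-m/d,
\]
which fails for all sufficiently large $d$.
\end{proof}

\subsection{A Scale-Free Witness as a Sufficient Condition}
\label{sec:sufficient}

The main step holds for every loss satisfying (F), and we reuse it in Section~\ref{sec:general}.
A \emph{rule} on $Z_M$ with sample size $m$ is a map $B:Z_M^m\to\Yh^{X_M}$.
For $\lambda\in[0,1]^{Z_M}$, and for a finite set $L$ of such vectors, define
\[
\reg(B,\lambda)=\max_{D\text{ on }Z_M}\big(\E_{S\sim D^m}\R_D(B(S))-\E_D\lambda\big),
\qquad
v_m(L)=\inf_B\max_{\lambda\in L}\reg(B,\lambda).
\]
A maximum over $L=\emptyset$ is taken to be $0$.

For rational $\lambda$, the number $\reg(B,\lambda)$ is the maximum over a simplex of an explicit polynomial with rational coefficients.
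It can thus be computed to any precision by a grid search.
By (F), a computable finite set of rules comes within any prescribed distance of the infimum.
So, given a finite set $L$ of rational vectors and $m,q\in\N$, we can compute a rule $B$ with
\begin{equation}
\label{eq:near-optimal}
\max_{\lambda\in L}\reg(B,\lambda)\le v_m(L)+1/q.\end{equation}

\begin{definition}[Envelope]
An \emph{envelope} is a computable map from $M\in\N$ to a finite set $L_M$ of rational vectors in $[0,1]^{Z_M}$.
It is \emph{$\epsilon$-good} for $\Hc$ if
\begin{enumerate}
\item for all $M$ and $h\in\Hc$, some $\lambda\in L_M$ satisfies $\lambda\le\lambda_h+\epsilon$ on $Z_M$; and
\item there is $m$ such that $v_m(L_M)\le\epsilon$ for all $M$.
\end{enumerate}
\end{definition}

The sets $L_M$ need not be consistent with each other, and the rules in the second condition need not be given to us.

\begin{lemma}
\label{lem:envelope}
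Let $L^1,L^2,\dots$ be envelopes, with $L^j_M$ computable from $(j,M)$.
If for every $\epsilon>0$ one of them is $\epsilon$-good for $\Hc$, then $\Hc$ is CPAC learnable.
\end{lemma}

\begin{proof}
\underline{The learner.}
On a sample of size $n<3$, output a fixed constant predictor.
Otherwise let $q=\lfloor\sqrt{n/3}\rfloor$ and take three disjoint parts of the sample, each of size $q^2$.
\begin{enumerate}
\item Let $M$ be least such that $Z_M$ contains the first part.
For all $j,m\le q$, compute a rule $B_{j,m}$ with sample size $m$ that satisfies \eqref{eq:near-optimal} for $L^j_M$.
\item Cut the second part into $q$ blocks of size $q$.
For $i,j,m\le q$, let $f_{i,j,m}$ be the output of $B_{j,m}$ on the first $m$ examples of block $i$, extended by a constant outside $X_M$.
If one of these examples is outside $Z_M$, let $f_{i,j,m}$ be constant.
\item Output the first $f_{i,j,m}$ with least empirical risk on the third part.
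\end{enumerate}
This procedure halts on every sample.

\underline{Its risk.}
Fix $\epsilon\in(0,1)$, an $\epsilon$-good envelope $L^j$, and the corresponding $m$.
Put $\eta=\epsilon/(m+2)$ and assume $q\ge\max(j,m,1/\epsilon)$.
Given $D$, let $M_0$ be least with $D(Z_{M_0})\ge1-\eta$.
Then $\Pr(M<M_0)\le(1-\eta)^{q^2}$.

Condition on a first part for which $M\ge M_0$, and let $D'$ be $D$ conditioned on $Z_M$.
The total variation distance between $D$ and $D'$ is at most $\eta$, and between their $m$-th powers it is at most $m\eta$.
For $h\in\Hc$, choose $\lambda\in L^j_M$ with $\lambda\le\lambda_h+\epsilon$.
Then
\begin{align*}
\E\,\R_D(f_{i,j,m})
&\le\E_{S\sim D'^m}\R_{D'}(B_{j,m}(S))+(m+1)\eta\\
&\le\E_{D'}\lambda+\epsilon+1/q+(m+1)\eta\\
&\le\R_D(h)+2\epsilon+1/q+(m+2)\eta\;\le\;\R_D(h)+4\epsilon.
\end{align*}
Taking the infimum over $h$ and applying Markov's inequality gives
\[
\Pr\big(\R_D(f_{i,j,m})>\opt_D+5\epsilon\big)\le\frac{\opt_D+4\epsilon}{\opt_D+5\epsilon}\le1-\frac\epsilon6.
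\]
The $q$ blocks are independent, so some candidate has risk at most $\opt_D+5\epsilon$, except with probability $(1-\epsilon/6)^q$.
By Hoeffding's inequality, the third part estimates all $q^3$ risks within $\epsilon$, except with probability $2q^3\exp(-2\epsilon^2q^2)$.
Outside these three failure events, the output has risk at most $\opt_D+7\epsilon$.
The three bounds do not depend on $D$ and tend to $0$ with $1/q$.
\end{proof}

We can now finish the characterization.

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
Necessity is Lemma~\ref{lem:nfl}.
For sufficiency, let $w$ be a computable scale-free witness.
Given $q,d\in\N$, put $\gamma=1/q$ and call $\{0,\gamma,\dots,1\}$ the grid.
Consider the finitely many queries $Q$ of size $d+1$ with instances in $X_M$ and thresholds in the grid.
Let $\G_M$ be the set of functions from $X_M$ to the grid that realize $w(Q)$ with margin $2\gamma$ for none of these $Q$.
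The loss vectors of $\G_M$ on $Z_M$ form an envelope, computable from $(q,d,M)$.

For each $q$ there is a $d$ for which $w$ is a $(\gamma,d)$-witness.
We show that this envelope is $49\gamma$-good, and Lemma~\ref{lem:envelope} then applies.

Round $h\in\Hc$ to the nearest grid values.
The result lies in $\G_M$, since otherwise $h$ would realize some $w(Q)$ with margin $\gamma$.
Both losses are $2$-Lipschitz in the prediction, so rounding changes the loss by at most $\gamma$.
This is the first condition.

Next, $\fat_{3\gamma}(\G_M)\le d$.
Indeed, $d+1$ points shattered with margin $3\gamma$ are shattered with margin $2\gamma$ after rounding the thresholds to the grid, and this contradicts the definition of $\G_M$.
By Fact~\ref{fact:cover}, the loss vectors of $\G_M$ on any $m$ examples have a $24\gamma$-cover of size $\exp(C\log^2m)$, with $C$ depending only on $q$ and $d$.
Symmetrization and Massart's finite class lemma therefore bound the expected excess risk of ERM over $\G_M$ by
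\[
2\Big(24\gamma+\sqrt{2C\log^2(m)/m}\Big).
\]
This is at most $49\gamma$ for some $m$ that does not depend on $M$.
\end{proof}

\section{A General Method for CPAC Learnability with Arbitrary Losses}
\label{sec:general}

We return to an arbitrary loss satisfying (F).
We first show that envelopes account for all computable learning, and then deduce a meta-characterization in terms of shattering.

\subsection{Envelopes as a Necessary Condition}

\begin{theorem}
\label{thm:general}
A class $\Hc$ is CPAC learnable if and only if there are envelopes $L^1,L^2,\dots$, with $L^j_M$ computable from $(j,M)$, such that for every $\epsilon>0$ one of them is $\epsilon$-good for $\Hc$.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{lem:envelope}.
For the other, let $\A$ be a computable learner.
Given $m,q,M$, restrict $\A$ to a rule $B$ on $Z_M$ with sample size $m$.
For every $\lambda\in\{0,1/q,\dots,1\}^{Z_M}$, compute $\reg(B,\lambda)$ to within $1/q$.
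Put $\lambda$ into $L^{m,q}_M$ if the computed value is at most $2/q$.
The rule $B$ shows that $v_m(L^{m,q}_M)\le3/q$.

For each $q$ there is an $m$ with $e_\A(m)\le1/q$.
For this $m$ and any $h\in\Hc$, rounding $\lambda_h$ upward to multiples of $1/q$ gives a vector $\lambda$ with $\reg(B,\lambda)\le1/q$.
This vector belongs to $L^{m,q}_M$.
So $L^{m,q}$ is $(3/q)$-good.
\end{proof}

\begin{remark}
Suppose that $\{\lambda_h|_{Z_M}:h\in\Hc\}$ can be computed from $M$ to any precision in Hausdorff distance.
If $\Hc$ is PAC learnable, these approximations form good envelopes.
For such classes, PAC and CPAC learnability therefore coincide under every loss considered here.
\end{remark}

\subsection{A Meta-Characterization for Discrete Problems}

Fix a set $\U$ of hypotheses such that $U_M=\{\lambda_h|_{Z_M}:h\in\U\}$ is a finite set of rational vectors, computable from $M$.
The set of all partial functions in list classification is an example.
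A \emph{pattern} is a rational-valued function on a finite set of examples.
A loss vector \emph{realizes} a pattern if it extends it.

\begin{definition}[Notion of shattering]
A \emph{notion of shattering} is a sequence $\Sc_1,\Sc_2,\dots$ of decidable sets whose members are finite non-empty sets of patterns.
A set of loss vectors \emph{shatters} $F\in\Sc_d$ if it realizes every pattern in $F$.
The notion \emph{quantitatively characterizes learnability} if the following hold, where $L$ ranges over the subsets of all the sets $U_M$.
\begin{enumerate}
\item[(a)] There is $\epsilon_0>0$ such that for every $m$ there is $d$ with $v_m(L)>\epsilon_0$ whenever $L$ shatters a member of $\Sc_d$.
\item[(b)] For all $d$ and $\epsilon>0$ there is $m$ with $v_m(L)\le\epsilon$ whenever $L$ shatters no member of $\Sc_d$.
\end{enumerate}
A \emph{witness against $\Sc_d$} for $\Hc\subseteq\U$ maps each $F\in\Sc_d$ to a pattern in $F$ that no $\lambda_h$ with $h\in\Hc$ realizes.
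\end{definition}

Conditions (a) and (b) are ordinary lower and upper bounds on sample complexity.
They involve no computability.

\begin{theorem}
\label{thm:meta}
Suppose that a notion of shattering quantitatively characterizes learnability.
Then $\Hc\subseteq\U$ is CPAC learnable if and only if it has a computable witness against $\Sc_d$ for some $d$.
\end{theorem}

\begin{proof}
Let $w$ be a computable witness against $\Sc_d$.
The vectors of $U_M$ realize finitely many patterns, so we can list all $F\in\Sc_d$ shattered by $U_M$.
Let $L_M$ consist of the vectors of $U_M$ that realize $w(F)$ for none of them.
Then $L_M$ contains $\lambda_h|_{Z_M}$ for all $h\in\Hc$ and shatters no member of $\Sc_d$.
By (b), this envelope is $\epsilon$-good for every $\epsilon$, and Lemma~\ref{lem:envelope} gives a learner.

Conversely, let $\A$ be a computable learner.
We may take $\epsilon_0$ rational.
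Fix $m$ with $e_\A(m)\le\epsilon_0/3$, and fix $d$ as in (a).
Given $F\in\Sc_d$, choose $M$ so that $Z_M$ contains every example used in $F$, and restrict $\A$ to a rule $B$ on $Z_M$ with sample size $m$.
For each $\lambda\in U_M$, compute $\reg(B,\lambda)$ to within $\epsilon_0/3$, and keep $\lambda$ if the result is at most $2\epsilon_0/3$.
The set $L$ of kept vectors contains every $\lambda_h|_{Z_M}$ with $h\in\Hc$, and $v_m(L)\le\epsilon_0$.
By (a), some pattern in $F$ is not realized by $L$.
We find one by inspection and output it.
\end{proof}

For finite $\Y$ and total hypotheses, the condition $\psi(h(x))=b$ is a pattern: it prescribes loss $1$ on all $(x,y)$ with $\psi(y)\ne b$.
With the bounds of \citet{bendavid1995}, Theorem~\ref{thm:meta} thus contains the characterization by distinguishers of \citet{gourdeau2025}.
It also applies where ERM fails.

\begin{corollary}
\label{cor:list}
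A class $\Hc$ of partial functions $\N\to\N$ is CPAC learnable with lists of size $t$ if and only if the following holds for some $d$.
There is an algorithm that, given distinct $x_1,\dots,x_d$ and a $t$-pseudo-cube $P\subseteq\N^d$, returns $p\in P$ such that no $h\in\Hc$ has $h(x_i)=p_i$ for all $i$.
\end{corollary}

\begin{proof}
Identify $p$ with the pattern that prescribes loss $0$ on the examples $(x_i,p_i)$.
Let $\Sc_d$ consist of the $t$-pseudo-cubes on $d$ distinct instances.
We verify (a) and (b).

For (a), let $L$ shatter a $t$-pseudo-cube $P$ on $d=2m$ instances.
Draw $p$ uniformly from $P$, and let the data be uniform on $\{(x_i,p_i)\}_{i\in[d]}$.
At least half of the instances are missing from the sample.
If $x_i$ is missing, then given all other coordinates of $p$, the label $p_i$ is uniform on at least $t+1$ values.
So every rule has expected risk at least $1/(2t+2)$ for some $p$, while a vector of $L$ has risk $0$.
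We may take $\epsilon_0=1/(2t+3)$.

For (b), let $L\subseteq U_M$ shatter no member of $\Sc_d$.
The zeros of each $\lambda\in L$ form the graph of a partial function.
Make it total by using a new label, private to $\lambda$ and absent from $Z_M$, at all remaining instances.
This leaves its loss vector on $Z_M$ unchanged.
A pseudo-cube of dimension at least two contains no private label, since a vector with a private label in one coordinate has no neighbor in any other coordinate.
Also, projections of $t$-pseudo-cubes are $t$-pseudo-cubes.
Hence the resulting total class has $t$-DS dimension at most $d$, and Fact~\ref{fact:list} gives (b).
\end{proof}

\section{Distinguishers and the DS Dimension}
\label{sec:ds}

Corollary~\ref{cor:list} uses pseudo-cubes where the theory for finite label spaces uses distinguishers.
We now show that this change is unavoidable, and that distinguishers lose accuracy as the number of labels grows.
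All hypotheses in this section are total, and $t=1$.
Let $\rho(k)$ be the supremum of $\DS(\Hc)/\Ndim(\Hc)$ over finite classes with $k$ labels and $\Ndim(\Hc)\ge1$.

\begin{theorem}
\label{thm:cube}
For every $n\ge2$ one can compute a pseudo-cube $\Hc_n$ of dimension $n$ with $\Ndim(\Hc_n)=1$ whose number of labels $k_n$ satisfies $\log k_n\le n^{2^{n+1}}$.
Consequently,
\[
\rho(k)\ge(1-o(1))\log\log\log k.
\]
\end{theorem}

The product of $d$ copies of $\Hc_n$ has Natarajan dimension $d$ and DS dimension $dn$.
So a class of Natarajan dimension $d$ with $k$ labels can require $\Omega(d\log\log\log k)$ examples at a fixed small error, by the argument for (a) in Corollary~\ref{cor:list}.

\subsection{A Nilpotent Lie Algebra with Few Commuting Pairs}

Put $c=2^{n-1}$, fix a prime $p$ with $c<p\le2^n$, and work over $\F=\F_p$.
We consider finite-dimensional Lie algebras $\g$ that are graded by the non-zero vectors $\alpha\in\mathbb Z_{\ge0}^n$ and generated by non-zero elements $e_1,\dots,e_n$, where the degree of $e_i$ is the $i$-th unit vector.
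The \emph{total degree} of $\alpha$ is $\sum_i\alpha_i$.
For $S\subseteq[n]$, let $\g_S$ be the subalgebra generated by $\{e_i:i\in S\}$.
It is the sum of the components whose degree is supported in $S$.
For $i\ne j$, let $A_{ij}$ be the sum of the components with $\alpha_i>0$ and $\alpha_j=0$.

\begin{lemma}
\label{lem:lie}
There is such an algebra $\g$, with total degrees at most $c$ and dimension at most $n^{3c-2}$, in which $[u,v]\ne0$ for all $i\neq j$ and all non-zero $u\in A_{ij}$, $v\in A_{ji}$.
\end{lemma}

\begin{proof}
We define an extension that makes all these brackets non-zero, and show that repeating it reaches a fixed point.

\underline{The extension.}
The components with $\alpha_j>0$ form an ideal.
The quotient by it is $\g_{[n]\setminus\{j\}}$, in which $A_{ij}$ is an ideal.
Thus $A_{ij}$ is a $\g$-module: an element $u$ of degree $\alpha$ acts by $u\cdot a=[u,a]$ if $\alpha_j=0$, and by zero otherwise.
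Define a linear map $\delta_{ij}:\g\to A_{ij}$ on elements of degree $\alpha$ by
\[
\delta_{ij}u=\begin{cases}\alpha_iu&\text{if }\alpha_j=0,\\0&\text{otherwise.}\end{cases}
\]
Since degrees add under the bracket,
\begin{equation}
\label{eq:cocycle}
\delta_{ij}[u,v]=u\cdot\delta_{ij}v-v\cdot\delta_{ij}u.
\end{equation}

Let $\widehat\g=\g\oplus\bigoplus_{i<j}A_{ij}\otimes A_{ji}$.
Define the bracket of $(u,\mu)$ and $(v,\nu)$ to have $\g$-component $[u,v]$ and $(i,j)$-component
\begin{equation}
\label{eq:bracket}
u\cdot\nu_{ij}-v\cdot\mu_{ij}+\delta_{ij}u\otimes\delta_{ji}v-\delta_{ij}v\otimes\delta_{ji}u,
\end{equation}
where $u\cdot(a\otimes b)=(u\cdot a)\otimes b+a\otimes(u\cdot b)$.
To check the Jacobi identity, choose bases, write tensors as matrices, and let $T_{ij}(u)$ be the matrix of $u$ acting on $A_{ij}$.
By \eqref{eq:cocycle} and \eqref{eq:bracket}, the linear map
\begin{equation}
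\label{eq:matrix}
(u,\mu)\longmapsto
\begin{pmatrix}
T_{ij}(u)&\delta_{ij}u&\mu_{ij}\\
0&0&(\delta_{ji}u)^\top\\
0&0&-T_{ji}(u)^\top
\end{pmatrix}
\end{equation}
takes brackets to commutators.
These maps, together with the projection to $\g$, are jointly injective.
So $\widehat\g$ is a Lie algebra, graded by adding degrees in tensor products.

Let $\g^+$ be the subalgebra of $\widehat\g$ generated by the elements $(e_i,0)$.
It is an algebra of the kind under consideration, and it projects onto $\g$.
Start from the abelian algebra $\g^1$ with basis $e_1,\dots,e_n$, and put $\g^{r+1}=(\g^r)^+$.

\underline{Size.}
Each step at most doubles the largest total degree, so the total degrees of $\g^n$ are at most $c$.
The dimensions $N_r=\dim\g^r$ satisfy $N_{r+1}\le N_r+\binom n2N_r^2\le n^2N_r^2$.
Thus $n^2N_{r+1}\le(n^2N_r)^2$, and $N_1=n$ gives $N_n\le n^{3c-2}$.

\underline{Stabilization.}
We claim that the projection $\g^{r+1}_S\to\g^r_S$ is an isomorphism whenever $|S|\le r$.
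For a Lie polynomial $f$ in the generators indexed by $S$, let $\Omega^{\g}_{ij}(f)$ be the $(i,j)$-component of its value in $\g^+$.
Every degree in $A_{ij}\otimes A_{ji}$ has $\alpha_i,\alpha_j>0$, so this component vanishes unless $i,j\in S$.

If $i,j\in S$, it is the corner block obtained by evaluating $f$ on the matrices \eqref{eq:matrix} of the generators, formed with the spaces $A_{ij}\cap\g_S$ and $A_{ji}\cap\g_S$.
The first space lies in $\g_{S\setminus\{j\}}$.
On it, $e_j$ acts by zero and the other generators act by the bracket of $\g_{S\setminus\{j\}}$.
The same holds for the second space with $i$ and $j$ exchanged.
Hence $\Omega_{ij}^{\g}(f)$ depends on $\g$ only through $\g_{S\setminus\{i\}}$ and $\g_{S\setminus\{j\}}$.

We now induct on $r$.
For $r=1$ the claim is clear, as one generator spans a one-dimensional subalgebra.
Let $r\ge2$ and $|S|\le r$, and suppose that $f$ vanishes in $\g^r=(\g^{r-1})^+$.
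Then $\Omega_{ij}^{\g^{r-1}}(f)=0$ for all $i<j$.
By induction, the projection identifies $\g^r_{S\setminus\{i\}}$ with $\g^{r-1}_{S\setminus\{i\}}$ for every $i\in S$.
So $\Omega_{ij}^{\g^r}(f)=0$ as well, and $f$ vanishes in $\g^{r+1}$.
This proves the claim.

\underline{Non-vanishing.}
Take $\g=\g^n$.
By the claim, the projection $\g^+\to\g$ is a graded isomorphism.
By symmetry we may assume $i<j$.
Let $u\in A_{ij}$ and $v\in A_{ji}$ be non-zero, and let $\tilde u,\tilde v$ be their lifts to $\g^+$.
All degrees of $\tilde u$ have $\alpha_j=0$ and all degrees of $\tilde v$ have $\alpha_i=0$, so both lifts have zero $(i,j)$-component.
Since $\delta_{ij}v=0$, formula \eqref{eq:bracket} shows that the $(i,j)$-component of $[\tilde u,\tilde v]$ is $\delta_{ij}u\otimes\delta_{ji}v$.
On $A_{ij}$, the map $\delta_{ij}$ multiplies each component by an integer between $1$ and $c<p$, and likewise for $\delta_{ji}$.
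So this tensor is non-zero.
Hence $[\tilde u,\tilde v]\neq0$, and therefore $[u,v]\ne0$.
\end{proof}

\subsection{From the Algebra to a Pseudo-Cube}

The hypotheses will be tuples of commuting elements.
A Natarajan-shattered pair would then produce a commuting pair of the kind that Lemma~\ref{lem:lie} excludes.

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
\underline{Constructing $\Hc_n$.}
Let $\g$ be as in Lemma~\ref{lem:lie}.
Multiplying each component of degree $\alpha$ by $\alpha_i$ is a derivation, and these $n$ derivations commute.
So we can form the Lie algebra $\mathfrak b=\g\oplus\mathrm{span}(D_1,\dots,D_n)$, with $[D_i,D_j]=0$ and $[D_i,u]=\alpha_iu$ for $u$ of degree $\alpha$.
Give each $D_i$ degree zero.

The derivation $\partial_i=[e_i,\cdot]$ of $\mathfrak b$ raises total degree by one.
Since $c<p$, we may define $\sigma_i=\sum_{r=0}^c\partial_i^r/r!$, which is invertible.
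It preserves brackets by the Leibniz rule, because $[\partial_i^ru,\partial_i^sv]=0$ when $r+s>c$.
Moreover,
\begin{equation}
\label{eq:moves}
\sigma_iD_i=D_i-e_i,\qquad\sigma_iD_j=D_j\quad(j\ne i).
\end{equation}
Let $\Gamma$ be the finite group generated by $\sigma_1,\dots,\sigma_n$, and set
\[
\Hc_n=\{(\tau D_1,\dots,\tau D_n):\tau\in\Gamma\}.
\]

Let $I_i$ be the sum of the components of $\g$ with $\alpha_i>0$.
It is an ideal of $\mathfrak b$, so by \eqref{eq:moves} the coset $D_i+I_i$ is $\Gamma$-invariant.
Thus each coordinate of $\Hc_n$ takes at most $k_n=|\g|$ values, which we rename as elements of $[k_n]$.
We have $\log k_n\le n\cdot n^{3c-2}\le n^{2^{n+1}}$.

\underline{$\Hc_n$ is a pseudo-cube.}
By \eqref{eq:moves}, the tuples of $\tau$ and $\tau\sigma_i$ differ exactly in coordinate $i$.

\underline{$\Ndim(\Hc_n)=1$.}
Suppose that the restriction to coordinates $i\neq j$ contains $\{y,y'\}\times\{z,z'\}$, with $y\neq y'$ and $z\neq z'$.
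The entries of any tuple in $\Hc_n$ commute, so each of $y,y'$ commutes with each of $z,z'$.
Applying an element of $\Gamma$, we may assume $y=D_i$ and $z=D_j$.
Then $y'=D_i+u$ and $z'=D_j+v$, with non-zero $u\in I_i$ and $v\in I_j$.

From $[z,y']=0$ we get $[D_j,u]=0$.
As $\alpha_j\le c<p$, all components of $u$ have $\alpha_j=0$, that is, $u\in A_{ij}$.
In the same way $[D_i,v]=0$ and $v\in A_{ji}$.
But then $[u,v]=[y',z']=0$, contradicting Lemma~\ref{lem:lie}.

Finally, the class $\Hc_n$ fits into $k$ labels whenever $n+1+\log\log n\le\log\log\log k$.
This gives the bound on $\rho(k)$.
\end{proof}

\subsection{No Distinguisher Does Better}

The Natarajan dimension comes from a distinguisher, and it satisfies $\Ndim\le\DS\le\rho(k)\,\Ndim$.
No other family improves on this by more than a constant factor.

\begin{theorem}
\label{thm:distinguishers}
Let $\Psi$ be a family of maps $[k]\to\{0,1,*\}$, where $k\ge2$.
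Suppose that $a,b>0$ satisfy $\psidim(\Hc)/a\le\DS(\Hc)\le b\cdot\psidim(\Hc)$ for every finite class $\Hc$ with labels in $[k]$.
Then
\[
ab\ge\rho(k)/12=\Omega(\log\log\log k).
\]
\end{theorem}

Let $s$ be the supremum of $\max(|\psi^{-1}(0)|,|\psi^{-1}(1)|)$ over the $\psi\in\Psi$ that take both values $0$ and $1$.
Put $s=1$ if there are none.
The proof splits according to the size of $s$.
The second part of the next lemma uses the Cantor class of \citet{daniely2015} and \citet{daniely2014}.

\begin{lemma}
\label{lem:psi}
The following hold for any label space.
\begin{enumerate}
\item If $s<\infty$, then $\psidim(\Hc)\le6\log(2s)\,\Ndim(\Hc)$ for every $\Hc$.
\item If some $\psi\in\Psi$ takes both values $0$ and $1$, and takes one of them on at least $2^{r-1}$ labels, then there is a finite class on $r$ points with DS dimension $1$ and $\Psi$-dimension $r$.
\end{enumerate}
\end{lemma}

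\begin{proof}
For the first part, let $d=\Ndim(\Hc)$; we may assume $1\le d<\infty$.
Suppose that $r\ge d$ points are $\Psi$-shattered.
The $2^r$ hypotheses involved use at most $2s$ labels at each of these points, so Fact~\ref{fact:sauer} gives $2^r\le(2s^2er/d)^d$.
With $x=r/d$ and the inequality $ex\le4\cdot2^{x/2}$, we obtain $2^{x/2}\le8s^2$.
Hence $x\le6\log(2s)$.

For the second part, say $|\psi^{-1}(1)|\ge2^{r-1}$, and fix $y_0$ with $\psi(y_0)=0$.
For each $x\in[r]$, choose an injection $\iota_x$ from the subsets of $[r]$ containing $x$ into $\psi^{-1}(1)$.
For $J\subseteq[r]$, let $h_J(x)=\iota_x(J)$ if $x\in J$, and $h_J(x)=y_0$ otherwise.
These hypotheses $\Psi$-shatter $[r]$.
Every label other than $y_0$ determines the hypothesis, so a vector with such a label in one coordinate has no neighbor in another.
Thus the DS dimension is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distinguishers}]
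Some $\psi\in\Psi$ takes both values, since otherwise $\psidim$ is identically zero.
The second part of Lemma~\ref{lem:psi} gives $a\ge\lfloor\log s\rfloor+1\ge\log(2s)/2$.
The first part gives $\rho(k)\le6b\log(2s)$.
Together these yield $\rho(k)\le12ab$.
\end{proof}

For infinitely many labels, the loss becomes qualitative.

\begin{corollary}
Let $\Psi=\{\psi_1,\psi_2,\dots\}$ be a uniformly computable family of maps $\N\to\{0,1,*\}$.
Then finiteness of $c\text{-}\psidim$ is not equivalent to CPAC learnability.
\end{corollary}

\begin{proof}
Given a computable sequence of finite classes $\K_n$ on finite domains, place them on consecutive blocks of $\N$.
Extend each hypothesis by the label $1$ outside its block, and let $\K$ be the union.
The restrictions of $\K$ to finite sets are finite and computable.
So, whenever its DS or $\Psi$-dimension is finite, a computable witness is obtained by search.

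A pseudo-cube meeting two blocks would contain a vector with a label other than $1$ in both, and $\K$ has no such vector.
Within block $n$, the class $\K$ has at most one more hypothesis than $\K_n$.
Adding one hypothesis raises $\Ndim$ and $\DS$ by at most one, as one sees by fixing a coordinate of a shattered set to a label that this hypothesis does not use.
Hence $\Ndim(\K)\le1+\sup_n\Ndim(\K_n)$ and $\DS(\K)\le1+\sup_n\DS(\K_n)$.

If $s<\infty$, take $\K_n=\Hc_{n+1}$.
Then $c\text{-}\psidim(\K)<\infty$ by Lemma~\ref{lem:psi}, while $\DS(\K)=\infty$, so $\K$ is not CPAC learnable by Corollary~\ref{cor:list}.
If $s=\infty$, let $\K_n$ be the class from the second part of Lemma~\ref{lem:psi} with $r=n$, where suitable $\psi$ and labels are found by search.
Then $\psidim(\K)=\infty$ and $\DS(\K)\le2$, so $\K$ is CPAC learnable by Corollary~\ref{cor:list}.
\end{proof}

\section{Conclusion}

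On a countable domain, the obstacle to computable agnostic learning lies entirely in computing a learnable outer approximation of the class.
For discrete problems this amounts to computing a witness for the classical dimension.
For regression it amounts to computing one witness that serves all scales.
Distinguishers do not survive the passage to infinitely many labels, and with $k$ labels the best of them is off by a factor $\Theta(\rho(k))$.
We have not determined the growth of $\rho(k)$: Theorem~\ref{thm:cube} is only a lower bound, and we do not know whether pseudo-cubes of Natarajan dimension one can have doubly exponential size.

\appendix

\section{Proof of Proposition~\ref{prop:separation}}
\label{app:separation}

\begin{proof}
We defeat the $j$-th program at scale $2^{-j}$.
Partition $\N$ computably into finite sets $T_{j,d}$ with $|T_{j,d}|=d$, for $j,d\in\N$.
Let $Q_{j,d}$ be the query on the elements $x_1<\dots<x_d$ of $T_{j,d}$ with all thresholds equal to $2^{-j}$.

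Define $h_{j,d}$ only if the $j$-th program halts on each of $Q_{j,1},\dots,Q_{j,d}$ with a binary vector of the right size.
In that case, let $b$ be its output on $Q_{j,d}$, and set $h_{j,d}(x_i)=2^{1-j}b_i$ on $T_{j,d}$ and $h_{j,d}=0$ elsewhere.
Let $\Hc$ consist of these functions and the zero function.
Represent $h_{j,d}$ by a program that records $j$, $d$, $b$ and the halting computations.
Such programs form a decidable set.

\underline{$\Hc$ is not CPAC learnable.}
If the $j$-th program were a scale-free witness, then $h_{j,d}$ would be defined for every $d$.
It would realize the output on $Q_{j,d}$ with margin $2^{-j}$, a contradiction.
Now apply Lemma~\ref{lem:nfl}.

\underline{$c\text{-}\fat_\gamma(\Hc)\le1$.}
It suffices to treat rational $\gamma>0$.
For each $j$, the set of $d$ for which $h_{j,d}$ is defined is either $\N$ or a finite initial segment.
Our witness stores this information for the finitely many $j$ with $2^{-j}\ge\gamma$.

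Consider a query with instances $x_1,x_2$ and thresholds $r_1,r_2$.
If $r_1<\gamma$, output $(0,0)$, which no non-negative function realizes with margin $\gamma$.
Otherwise, realizing a vector with first bit $1$ requires $h(x_1)\ge2\gamma$.
Find $j,d$ with $x_1\in T_{j,d}$; then $h_{j,d}$ is the only candidate.
If $2^{-j}<\gamma$, or if $h_{j,d}$ is undefined, output $(1,1)$.
In the remaining case, compute $h_{j,d}(x_2)$.
Output $(1,0)$ if this value is at least $r_2$, and $(1,1)$ otherwise.
In every case, no member of $\Hc$ realizes the output with margin $\gamma$.
\end{proof}

\end{document}
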